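\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vsig}{v_{\rm sig}}

\begin{document}

\title{The Exact Number of Bosons for Noiseless Tensor PCA:\\
Fr\"oberg's Conjecture in Bounded Degree and Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute exactly the dimension of the zero-energy space of the bosonic Hamiltonian for a noiseless version of tensor principal component analysis. The formula holds for every number of samples, provided that the dimension $N$ is large enough in terms of the number $k$ of bosons. It follows from a theorem on polynomials: for every $k$ and all $N\geq N_0(k)$, Fr\"oberg's conjecture holds over $\C$ through degree $k$, for any number of generic forms of any degrees at least two in $N$ variables. This includes the critical case, in which the leading term of the predicted dimension cancels. To handle that case we encode a circuit built from quantum Fourier transforms into a small fraction of the forms.
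\end{abstract}

\section{Introduction}
Tensor principal component analysis (PCA) asks for a hidden vector $\vsig\in\mathbb{R}^N$, given random data that depend on a tensor power of $\vsig$~\cite{RM}. Hastings~\cite{Hastings} attacked this problem with a Hamiltonian on $k$ bosons in $N$ modes, closely related to the Kikuchi matrices of Ref.~\cite{WEM}. When $k$ is large enough, a mean-field picture applies and the extremal states reveal $\vsig$. The classical and quantum algorithms both take time $N^{\Theta(k)}$, so every constant in the required $k$ enters the exponent. For additive Gaussian noise, the required $k$ has been determined up to a constant factor~\cite{KX}.

Here we find the required $k$ exactly for a noiseless version of the problem, in which one looks for a direction of zero variance. The data are $m$ symmetric Gaussian tensors $G_1,\ldots,G_m$ of order $d\geq2$. In the spiked case they are conditioned to be orthogonal to $\vsig^{\otimes d}$. We apply the construction of Ref.~\cite{Hastings} to the sample covariance $\sum_i G_i\otimes G_i$. The zero-energy states then form the orthogonal complement, among polynomials of degree $k$, of the ideal generated by the forms $f_i(x)=\langle G_i|x^{\otimes d}\rangle$. Thus we need the Hilbert function of an ideal of generic forms.

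Fr\"oberg~\cite{Froberg} conjectured in 1985 that the quotient by generic forms of degrees $d_1,\ldots,d_m$ has Hilbert series
\begin{equation}
\label{series}
\frac{\prod_i(1-z^{d_i})}{(1-z)^N},
\end{equation}
cut off at its first nonpositive coefficient. The same prediction underlies complexity estimates for the XL method of solving polynomial systems~\cite{XL,Diem}. It is known for $N\leq3$~\cite{Froberg,Anick} and for $m\leq N+1$~\cite{Stanley}. For forms of a single degree $d$, it is known in degree $d+1$~\cite{HL} and in various ranges of the parameters~\cite{Aubry,MM,Nenashev}. The closest earlier result is that of Boij, Dannetun and Lundqvist~\cite{BDL}. Over any infinite field, they prove the conjecture in degree $d+2$ for $d>2$, and through degree $2d-1$ for large $N$. Their range ends just before the relations $f_if_j=f_jf_i$ appear; for quadrics it ends at degree three.

We prove three things, all over $\C$. First, for every $k$ and all $N\geq N_0(k)$, the conjecture holds through degree $k$ for every list of degrees $d_i\geq2$. No value of $m$ is excluded. Second, in the same range, planting a common root changes the answer only by replacing each $0$ with $1$. This gives the exact number of bosons at which $\vsig^{\otimes k}$ becomes the only ground state. Third, if there are at least $cN^d$ forms of some degree $d$, with $c>0$ and $d$ fixed and $N$ large, then the entire Hilbert series is the conjectured one.

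These results concern dimensions. We prove no bound on the spectral gap, and so we claim no quantum runtime. We also do not estimate $N_0(k)$, and we say nothing new about additive noise.

The proof has two halves. The first half treats the case in which the predicted dimension is at least a constant times $N^k$ in absolute value. For distinguishable particles, generic constraints are governed by Shearer's polynomial~\cite{Shearer,SMLM}. This was shown by He, Li, Sun and Zhang~\cite{HLSZ}, and we use their idea of dividing one qudit among the constraints that touch it. We extend the result to bosons, and we show that it survives passing to the quotient by an \emph{arbitrary} ideal in a small fraction of the variables. One step, in which the unused part of a constraint is carried elsewhere, is in the spirit of the differential Horace method~\cite{AH}.

The second half treats the critical case. Here a nearly square matrix of size about $N^k$ must have exactly maximal rank, although it may have far fewer free parameters than rows. We show that a few forms of degree $d$ can imitate, in a limit, a subspace of degree $k$ that can be moved into general position while all lower degrees stay fixed. The subspace is a rescaled Reed--Solomon code, as in the rank extractors of Refs.~\cite{GR,FS}. It can be described with few parameters because the quantum Fourier transform has a short circuit~\cite{Coppersmith}, and a Feynman--Kitaev clock~\cite{KSV} turns that circuit into forms of degree $d$. The first half of the proof absorbs all the side effects of this construction.

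\subsection{Definitions, Generic Forms, and Notation}
Let $S=\C[x_1,\ldots,x_N]$. A subscript on a graded space denotes its part of that degree. A list of forms has \emph{type} $m=(m_2,m_3,\ldots)$ if $m_d$ of them have degree $d$. Linear forms are excluded, since they merely lower $N$. A property holds \emph{generically} if it holds on a nonempty Zariski open set. Ranks are lower semicontinuous, so any one example gives an upper bound on the generic dimension of a quotient. Limits of subspaces are taken in the Grassmannian.

For a homogeneous ideal $J$, define $\chi_j(J,m)$ by
\[
\sum_j\chi_j(J,m)z^j=\prod_d(1-z^d)^{m_d}\sum_j\dim(S/J)_j\,z^j .
\]
Write $\chi_j=\chi_j(0,m)$ for the coefficients of Eq.~(\ref{series}). Set $\varphi_j=\chi_j$ if $\chi_0,\ldots,\chi_j$ are all positive, and $\varphi_j=0$ otherwise. We use \emph{Fr\"oberg's inequality}~\cite{Froberg}: the Hilbert function of the quotient by any forms of type $m$ is lexicographically at least $(\varphi_j)$.

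A list of forms is \emph{$k$-regular} on a graded module if its first Koszul homology vanishes in degrees $\leq k$. This is an open condition and it passes to sublists. If forms of type $m$ are $k$-regular on $S/J$, the quotient has dimension $\chi_j(J,m)$ in each degree $j\leq k$. Appendix~\ref{koszul} recalls these facts.

A \emph{matching} in a finite set $T$ is a collection $M$ of disjoint subsets, each of size at least two. We write $T\setminus M$ for the set of uncovered elements. Given densities $\rho=(\rho_2,\ldots,\rho_k)$ with $\rho_d\geq0$, Shearer's polynomial is
\[
P_j(\rho)=\sum_{M}\prod_{e\in M}(-\rho_{|e|}),
\]
where $M$ runs over matchings in $\{1,\ldots,j\}$. It obeys
\begin{equation}
\label{rec}
P_j=P_{j-1}-\sum_d\binom{j-1}{d-1}\rho_dP_{j-d},
\qquad
\frac{\partial P_j}{\partial\rho_d}=-\binom jd P_{j-d}.
\end{equation}
If $d!\,m_d/N^d\to\rho_d$ for each $d$, then $j!\,\chi_j/N^j\to P_j(\rho)$. We call $\rho$ \emph{admissible} if $\rho\neq0$ and $P_j(\rho)>0$ for all $j<k$. The integer $k\geq2$ is fixed in all asymptotic notation.

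\subsection{Outline}
Section~\ref{spectral} states the main result, theorem~\ref{main}, and applies it to the Hamiltonian. Section~\ref{qudits} treats distinguishable qudits. Section~\ref{bosons} passes to bosons and completes the first half of the proof, lemma~\ref{robust}. Section~\ref{circuits} constructs the movable subspace, lemma~\ref{gadget}. Section~\ref{proofsec} combines these two lemmas. Two appendices collect standard facts.

\section{Spectral Algorithm}
\label{spectral}
Let $\sigma\in\{0,1\}$ be the number of planted roots. By \emph{$\sigma$-generic} forms we mean generic forms if $\sigma=0$, and generic forms among those vanishing at $(1,0,\ldots,0)$ if $\sigma=1$.

\begin{theorem}
\label{main}
For every $k$ there is $N_0(k)$ with the following property. Let $N\geq N_0(k)$, and let $f$ be a list of $\sigma$-generic forms in $S$, of any type. Then
\[
\dim(S/(f))_j=\max(\varphi_j,\sigma)\qquad\text{for all } j\leq k .
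\]
\end{theorem}

For the samples $G_i$ of the introduction, the Hamiltonian of Ref.~\cite{Hastings} is
\[
H=\sum_{i=1}^m f_i(a^\dagger)f_i(a),
\]
where $a^\dagger_\mu$ and $a_\mu$ are bosonic creation and annihilation operators. The spectral algorithm reports a spike if $H$ has a zero-energy state on $k$ bosons, and reads $\vsig$ off the single particle density matrix of that state.

\begin{corollary}
Let $N\geq N_0(k)$ and let $m$ be arbitrary. Almost surely, the kernel of $H$ on $k$ bosons has dimension $\varphi_k$ without a spike and $\max(\varphi_k,1)$ with a spike. Hence the ground state energy separates the two cases if and only if $\varphi_k=0$. With a spike, $\vsig^{\otimes k}$ is the unique ground state if and only if $\varphi_k\leq1$.
\begin{proof}
Identify the states of $k$ bosons with $S_k$, so that $a^\dagger_\mu$ multiplies by $x_\mu$. The kernel of $H$ is the orthogonal complement of $(f)_k$. Rotate $\vsig$ onto the first axis. Real Gaussian coefficients avoid any proper Zariski closed set almost surely, so theorem~\ref{main} applies. In the spiked case $\vsig^{\otimes k}$ always lies in the kernel.
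\end{proof}
\end{corollary}

\section{Distinguishable Qudits}
\label{qudits}
A \emph{system} has at most $k$ sites, each with an alphabet of $s$ letters. Some letters are \emph{marked}. A \emph{word} on a set $T$ of sites chooses one letter at each site of $T$. The system also has a list of forbidden words, which use only marked letters. A word is \emph{allowed} if it contains no word on the list. The system is \emph{trivial} if the empty word is on the list.

Let $R_T$ be the vector space with the allowed words on $T$ as a basis. Words on disjoint sets multiply by concatenation, and the product is zero if it is not allowed. On each set $e$ of at least two sites, choose $b_e=b_{|e|}$ \emph{constraints}, each a linear combination of words on $e$. Define
\[
Q_T=R_T\Big/\sum_{e\subseteq T}(\text{constraints on }e)\,R_{T\setminus e},
\qquad
\chi_T=\sum_M\Big(\prod_{e\in M}(-b_e)\Big)\dim R_{T\setminus M},
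\]
where $M$ runs over matchings in $T$.

\begin{lemma}
\label{multi}
Let $\rho$ be admissible. There are $\epsilon_*,C>0$ such that the following holds for large $s$. Suppose that $|b_d/s^d-\rho_d|\leq\epsilon_*\rho_d$ for all $d$, and that each site has at most $\epsilon_*s$ marked letters. Then for generic constraints:
\begin{itemize}
\item $\dim Q_T=\chi_T$ if $|T|<k$;
\item $\dim Q_T=\max(\chi_T,0)$ if $|T|=k$ and $|\chi_T|\geq Cs^{k-1}$.
\end{itemize}
\begin{proof}
Let $d$ be the least degree with $\rho_d>0$. Choose constants $\epsilon_d\gg\epsilon_{d+1}\gg\cdots\gg\epsilon_k=\epsilon_*$, each small in terms of $\rho$ and the earlier ones. On $j$ sites we permit $\epsilon_js$ marked letters per site. Trivial systems, and sets with $|T|<d$, need no argument. In a nontrivial system every unmarked word is allowed, so for some $c>0$,
\begin{equation}
\label{margin}
\chi_T=\big(P_{|T|}(\rho)+O(\epsilon_d)\big)s^{|T|}\geq cs^{|T|}\qquad(|T|<k).
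\end{equation}

Let $|T|=j\geq d$ and $v\in T$. For a letter $a$ at $v$, a superscript $a$ refers to the system on $T-v$ in which $w$ is allowed exactly when $aw$ is. If $a$ is unmarked, this is the original system. Introduce one extra family of generic constraints, on any set $e_0\subseteq T$ containing $v$. Their number $b_{e_0}$ is arbitrary, and they are not used in defining the spaces $Q$. Multiplication gives a map
\[
\Phi:\ \bigoplus_{e\ni v}\C^{b_e}\otimes Q_{T\setminus e}\longrightarrow\bigoplus_aQ^a_{T-v},
\]
where the extra family counts as a separate summand. We prove the following by induction on $j\leq k$.
\begin{quote}
$(*)_j$ If the dimensions of its source and target differ by at least $C_js^{j-1}$, then $\Phi$ has maximal rank.
\end{quote}

\emph{Consequences---}
Take $b_{e_0}=0$. The cokernel of $\Phi$ is $Q_T$. By the lemma on fewer sites, the dimension of the target minus that of the source is $\chi_T$. So $(*)_j$ and Eq.~(\ref{margin}) give the lemma on $j$ sites. If $j<k$, this $\Phi$ is injective. Then $(*)_j$ with $b_{e_0}=u$ says that the map
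\begin{equation}
\label{slice}
\C^u\otimes Q_{T\setminus e_0}\longrightarrow Q_T
\end{equation}
has maximal rank whenever its two dimensions differ by at least $C_js^{j-1}$.

\emph{Base case---}
Let $j=d$. The target is $R_T$, and the ordinary constraints are $b_d$ generic vectors in it. Take the extra constraints to be distinct unmarked words on $e_0$; these act injectively. If such words run out, their image already has codimension at most $d\epsilon_ds^d\leq b_d$. In both cases $\Phi$ has maximal rank.

\emph{Slices---}
Let $j>d$. Fix generic constraints on $T-v$. They serve for all of the finitely many systems at once. It suffices to find one good choice of the constraints containing $v$. We treat the injective and surjective cases together.

To \emph{attach} a letter $a$ to $e$ means to use $u_a$ constraints $a\otimes g$, with the $g$ generic on $e-v$. They give a \emph{slice map}
\[
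\C^{u_a}\otimes Q^a_{T\setminus e}\longrightarrow Q^a_{T-v}.
\]
We can choose $u_a$ so that the slice map is injective, or surjective, with its two dimensions differing by $O(s^{j-2})$. For $|e|\geq2$ this follows from Eq.~(\ref{slice}) on $j-1$ sites, because $\dim Q^a_{T\setminus e}\leq s^{j-2}$. For $e=\{v\}$ take $u_a=1$, and for a trivial system take $u_a=0$. Since $\dim Q^a_{T-v}\leq s^{|e|-1}\dim Q^a_{T\setminus e}$, Eq.~(\ref{margin}) gives $u_a\leq2s^{|e|-1}$.

\emph{Carries---}
Fix a set $e_1\ni v$ of size $d$, and attach every marked letter $y$ to it. Each of these constraints annihilates
\[
K_y=\ker\big(Q_{T\setminus e_1}\to Q^y_{T\setminus e_1}\big),
\]
so this part of the source must be used elsewhere. Call $\lfloor\rho_ds/8\rfloor$ of the unmarked letters at $v$ \emph{carriers}. Replace each constraint $y\otimes g$ by
\[
y\otimes g+x\otimes w,
\]
where $x$ is a carrier, $w$ is an unmarked word on $e_1-v$, and no pair $(x,w)$ is used twice. There are at most $2\epsilon_js^d$ such constraints. Hence the words $w$ can be spelled with $O(\epsilon_j^{1/(d-1)})s$ letters per site.

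For each carrier $x$, define a new system $[x]$ on $T-v$. Mark the letters of the words $w$. For each pair $(x,w)$, belonging to the letter $y$, forbid $ww'$ for every forbidden word $w'$ of the system $y$ that is supported in $T\setminus e_1$. The system $[x]$ has at most $\epsilon_{j-1}s$ marked letters per site, and it agrees with the original system on $T\setminus e_1$. Multiplication by the words $w$ gives a surjection
\begin{equation}
\label{carry}
\bigoplus_{w}K_{y(x,w)}\longrightarrow\ker\big(Q_{T-v}\to Q^{[x]}_{T-v}\big).
\end{equation}
Only matchings that avoid $e_1-v$ contribute to $\chi_{T-v}-\chi^{[x]}_{T-v}$, so
\[
\chi_{T-v}-\chi^{[x]}_{T-v}=\sum_w\big(\chi_{T\setminus e_1}-\chi^{y(x,w)}_{T\setminus e_1}\big).
\]
By the lemma on fewer sites, the two sides of Eq.~(\ref{carry}) have equal dimension. Thus it is an isomorphism.

Now attach each carrier $x$ to $e_1$, using the system $[x]$ for its slice map. The marked letters and carriers together use at most $2(\epsilon_j+\rho_d/8)s^d\leq b_{e_1}$ constraints. However the other letters are attached, the resulting map is block triangular. Its diagonal blocks are the slice maps and the isomorphisms (\ref{carry}). So it is injective if the slice maps are. It is surjective if the slice maps are and every letter is attached.

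\emph{Counting---}
Attach the remaining letters one at a time. In the injective case, attach each to some $e$ that so far has fewer than $b_e$ constraints. Stop when there is no such $e$, and discard any surplus constraints. The surplus on $e$ is at most $2s^{|e|-1}$, which accounts for $O(s^{j-1})$ dimensions. So if the letters ran out first, the source of $\Phi$ would have dimension at least that of the target minus $O(s^{j-1})$. For large $C_j$ this is excluded.

In the surjective case, attach each letter to some $e$ whose total then remains at most $b_e$. If some letter could not be attached, every $e$ would be within $2s^{|e|-1}$ of its quota. The source would then have dimension at most that of the target plus $O(s^{j-1})$, which is again excluded. Set any unused constraints to zero. This proves $(*)_j$.
\end{proof}
\end{lemma}

\section{Bosons}
\label{bosons}
We now divide the variables into many color classes and regard each color as a site. Lemma~\ref{multi} controls the monomials in which no color is repeated. The others are few, but an exact result must account for them too.

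\subsection{Thinning the Constraints}
Let $D=16k^4$ and let $\ell>k$ be a prime. The set of colors is the group $(\mathbb{Z}/\ell)^{kD}$, of size $L$. Let $\Omega$ be the set of pairs $(e,i)$, where $e$ is a set of between $2$ and $k$ colors and $1\leq i\leq b_{|e|}$. Let $\Omega_d$ be the part with $|e|=d$. Let $\mathcal P$ be the polynomial ring with one variable, of degree $|e|$, for each element of $\Omega$.

Given a set $E$ of colors, call a tuple of elements of $\Omega$ \emph{good} if their color sets are disjoint from each other and from $E$, and \emph{bad} otherwise. Let $\mathcal M^E$ be the quotient of $\mathcal P$ by the products of all bad tuples.

\begin{lemma}
\label{thin}
There is a graded space $F$ of linear combinations of the variables of $\mathcal P$, with $\dim F_d\geq(1-kD/\ell)|\Omega_d|$, such that a homogeneous basis of $F$ is $k$-regular on $\mathcal M^E$ whenever $|E|\leq k$.
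\begin{proof}
The group acts on $\Omega$ by translating $e$. The action is free because $\ell>k$. Let $U\subseteq\C^\Omega$ be spanned by the functions that are invariant under at least one of the $kD$ coordinate axes. Let $F$ be the annihilator of $U$. It has the stated dimensions.

Fix the number $r\leq k$ of factors. The dual of the corresponding part of $\mathcal P$ consists of the symmetric functions $\psi$ on $\Omega^r$. Multiplication by $f$ is dual to the contraction $\iota_f\psi=\sum_tf_t\,\psi(t,\cdot)$. The dual of $\mathcal M^E$ consists of the functions that vanish on bad tuples.

Let $(g_f)_{f\in F}$ be a $1$-cocycle in the dual Koszul complex of $\mathcal M^E$. Since $F$ consists of linear forms, its Koszul complex on $\mathcal P$ is exact. So some symmetric $\psi$ has $\iota_f\psi=g_f$ for all $f\in F$, and we may add to $\psi$ any symmetric element of $U^{\otimes r}$. Choose $\psi$ to minimize $\beta$, the maximum of $|\psi|$ over bad tuples. We must show that $\beta=0$.

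Divide the axes into $k$ blocks of size $D$. Let $H_i$ be the set of nonzero vectors on the axes of block $i$, and put
\[
(\Delta_iu)(t)=\frac1D\sum_{h\in H_i}u(t+h).
\]
The operator $1+\Delta_i$ is an average of sums along axes, so its image lies in $U$. For $A\subseteq\{1,\ldots,r\}$, let $1_A$ be the indicator that the subtuple indexed by $A$ is good. Let $c_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}1_{A'}$, and define
\[
\psi'=\sum_A\Big(\prod_{i\in A}(1+\Delta_i)\Big)(c_A\psi),
\]
where $\Delta_i$ acts on the $i$-th argument.

The term $A=\emptyset$ is $\psi$. If $A\neq\emptyset$, then $c_A$ vanishes unless the subtuple indexed by $A$ is bad. With a bad subtuple fixed, $\psi$ is annihilated by $F$ in every other argument, because $g_f$ vanishes on bad tuples. Hence $\psi'-\psi\in U^{\otimes r}$.

Expanding the products gives
\[
\psi'=\sum_A\Big(\prod_{i\in A}\Delta_i\Big)(\alpha_A\psi),
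\qquad
\alpha_A=\sum_{A'\subseteq A}(-1)^{|A'|}\,1_{\{1,\ldots,r\}\setminus A'} .
\]
The term $A=\emptyset$ vanishes on bad tuples. For $A\neq\emptyset$ we have $|\alpha_A|\leq2^{|A|}$. Moreover, $\alpha_A$ vanishes unless each entry $i\in A$ shares a color with $E$ or with another entry, since otherwise its terms cancel in pairs. In particular it is supported on bad tuples.

Evaluate the term $A$ at a fixed tuple. It is a sum over shifts $h_i\in H_i$ for $i\in A$. A collision of entry $i$ is described by a choice of two colors, in at most $k(k+k^2)\leq2k^3$ ways. This choice determines $h_i$ or a difference $h_i-h_{i'}$. In the second case it still determines $h_i$, since the blocks use disjoint coordinates. So on bad tuples,
\[
|\psi'|\leq\beta\big((1+4k^3/D)^k-1\big)\leq\beta/2 .
\]
The symmetrization of $\psi'$ is another solution and obeys the same bound. Hence $\beta=0$.
\end{proof}
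\end{lemma}

\subsection{Away from the Critical Point}
\begin{lemma}
\label{robust}
Let $\rho$ be admissible. There is $\epsilon>0$ such that, for every $\gamma>0$, the following holds for large $N$. Let $J$ be a proper homogeneous ideal whose generators involve at most $\epsilon N$ of the variables. Let $f$ be $\sigma$-generic forms of type $m$, where
\[
|d!\,m_d/N^d-\rho_d|\leq\epsilon\rho_d\quad(2\leq d\leq k),
\qquad
|\chi_k(J,m)|\geq\gamma N^k .
\]
Then $\dim(S/(J,f))_k\leq\max(\chi_k(J,m),\sigma)$. If $J$ is monomial and $\chi_k(J,m)>0$, then $f$ is $k$-regular on $S/J$.
\begin{proof}
Take $\epsilon=\epsilon_*/4$. An initial ideal of $J$ is generated in the same variables and has the same Hilbert function. It is a limit of copies of $J$ under rescalings of the variables~\cite[Ch.~15]{Eisenbud}, and rescalings preserve the planted root. So by semicontinuity we may assume that $J$ is monomial.

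Choose $\eta\leq\epsilon$ small in terms of $\gamma$, and then choose $\ell$ large in terms of $\eta$. By adding fewer than $L$ new variables, both to $S$ and to $J$, we may assume that $N=Ls$. Mark the variables of $J$, and divide all variables at random into $L$ colors of size $s$. Every set of at most $k$ colors now carries a system, whose allowed words are the monomials outside $J$ with no repeated color.

Put $p_j=j!\dim(S/J)_j/N^j$. For $|T|=j$, the random variable $\dim R_T$ has mean $(p_j+o(1))s^j$. Its variance is $O(N^{2j-1})$: that is the number of overlapping pairs of monomials, and disjoint pairs have covariance $O(1/N)$. Similarly, the number of marked letters of each color concentrates. So we may fix a coloring with at most $\epsilon_*s$ marked letters per color and with $\dim R_T=(p_{|T|}+o(1))s^{|T|}$ for all $T$. Define
\[
p(\mu)=\sum_M\Big(\prod_{e\in M}(-\mu_{|e|})\Big)\,p_{|\{1,\ldots,k\}\setminus M|},
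\qquad \mu_d=d!\,m_d/N^d .
\]
This polynomial has bounded coefficients, and $k!\,\chi_k(J,m)/N^k=p(\mu)+o(1)$. If $b_d=\lfloor(1\pm\eta)\mu_ds^d\rfloor$, then $\chi_T/s^k=p((1\pm\eta)\mu)+o(1)$ for $|T|=k$. So every such $\chi_T$ has the sign of $\chi_k(J,m)$ and absolute value at least $\gamma s^k/2$, and lemma~\ref{multi} applies. Choose generic constraints on all sets of colors. As forms, they vanish at $(1,0,\ldots,0)$.

\emph{Negative case---}
Use $1-\eta$. This spends at most $(1-\eta)m_d$ forms of each degree $d$. Fix $d$ with $\rho_d>0$, and add all monomials of degree $d$ that have a repeated color or are divisible by $x_1$. Omit $x_1^d$ if $\sigma=1$. There are $O(N^d/L)\leq\eta m_d$ of these. They kill every monomial of degree $k$ with a repeated color, except $x_1^k$ when $\sigma=1$. The other monomials vanish because $Q_T=0$. So the quotient has dimension at most $\sigma$.

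\emph{Positive case---}
Use $1+\eta$. The constraints are indexed by $\Omega$, so $S/J$ is a module over $\mathcal P$. Filter it by the \emph{defect} of a monomial, defined as its degree minus its number of distinct colors. In the associated graded module, a constraint annihilates every monomial with which it shares a color.

Every monomial factors uniquely as $wu$, where each color of $w$ is repeated and $u$ is a word on other colors. So the associated graded module is a direct sum over $w$. The summand for $w$ is $\bigoplus_TR_T$, where $T$ avoids the colors of $w$ and $R_T$ is defined by the ideal $(J:w)$. Only $|T|\leq k-\deg w$ matters. Lemma~\ref{multi} gives $\dim Q_T=\chi_T$ in all of these cases, since $|T|=k$ forces $w=1$.

Fix $w$ and lift each $Q_T$ to a subspace of $R_T$. Let $E(T)$ consist of $T$ and the colors of $w$. Multiplication gives a map of $\mathcal P$-modules
\[
\bigoplus_TQ_T\otimes\mathcal M^{E(T)}\longrightarrow\bigoplus_TR_T,
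\]
which is onto by induction on $|T|$. Through total degree $k$ it is an isomorphism, because inclusion--exclusion gives
\[
\sum_M\Big(\prod_{e\in M}b_e\Big)\chi_{T\setminus M}=\dim R_T .
\]
Thus, through degree $k$, the associated graded module is a direct sum of shifted modules $\mathcal M^E$ with $|E|\leq k$. A basis of the space $F$ of lemma~\ref{thin} is $k$-regular on each of them, and hence on $S/J$. For large $\ell$,
\[
\dim F_d\geq(1-kD/\ell)\binom Ldb_d\geq m_d .
\]
So some list of type $m$ that vanishes at $(1,0,\ldots,0)$ is $k$-regular on $S/J$. The same then holds for $\sigma$-generic lists.
\end{proof}
\end{lemma}

Take $J=0$, take all $\rho_d$ small and positive, and pass to sublists. This gives:
\begin{corollary}
\label{sparse}
There is $c_k>0$ such that, for large $N$, generic forms with $m_d\leq c_kN^d$ for $2\leq d\leq k$ are $k$-regular on $S$.
\end{corollary}

\section{Circuits}
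\label{circuits}
In this section we fix $2\leq d\leq k$ and work with $k$ qudits of dimension $q$.

\subsection{A Subspace in General Position}
\begin{lemma}
\label{fourier}
Let $n=q^k$. There are invertible operators $U_t$ on $k$ qudits, for $t>0$, with two properties. Each $U_t$ is a product of $O(k^2)$ invertible one- and two-qudit gates, whose positions do not depend on $q$ or $t$. Further, the graphs $K_t=\{(u,-U_tu)\}\subset\C^{2n}$ satisfy
\[
\dim(K_t+Z)=\min(2n,\,n+\dim Z)
\]
for each fixed subspace $Z\subseteq\C^{2n}$ and all sufficiently large $t$.
\begin{proof}
Label basis states by $0\leq i<n$, written in base $q$. Let $\zeta$ be a primitive $2n$-th root of unity. The Fourier transform $\mathcal F$ sends the coefficients of a polynomial $g$ of degree less than $n$ to the values $g(\zeta^{2i})$. It has the standard circuit of $O(k^2)$ gates. The operator $\Lambda_a|i\rangle=a^i|i\rangle$ is a product of one-qudit gates. Put
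\[
U_t=t^n\Lambda_t\,\mathcal F\Lambda_\zeta\mathcal F^{-1}\Lambda_t^{-1}.
\]
Up to signs, $K_1$ consists of the values of the polynomials $g$ at $2n$ distinct points. A nonzero $g$ has fewer than $n$ zeros, so the dimension formula holds for $K_1$ and any coordinate subspace. We have $K_t=D_tK_1$, where $D_t={\rm diag}(1,t,\ldots,t^{2n-1})$. A basis of $Z$ in echelon form shows that $D_t^{-1}Z$ tends to a coordinate subspace as $t\to\infty$. The claim follows by semicontinuity.
\end{proof}
\end{lemma}

\subsection{The Clock}
Call $d-1$ of the qudits the \emph{head}, and call the other $r=k-d+1$ the \emph{data}. By inserting swaps and identity gates, write $U_t=V_\nu\cdots V_1$, where $V_i$ acts on the head and on one data qudit $j(i)$, and every data qudit occurs. The number $\nu$ depends only on $k$ and $d$.

Let $\mathcal H$ be the direct sum of $\nu+1$ copies of the space of the head, called \emph{layers} $0,\ldots,\nu$. For $A\subseteq\{1,\ldots,r\}$, let $\mathcal H_A$ be $\mathcal H$ tensored with the data qudits in $A$. Write $u^{(i)}$ for a state $u$ placed in layer $i$. Choose weights $w_0=w_\nu=0$ and $w_i=i$ otherwise. For $\tau>0$, let $\mathcal N_A\subseteq\mathcal H_A$ be spanned by the vectors
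\begin{equation}
\label{clock}
\tau^{-w_{i-1}}u^{(i-1)}-\tau^{-w_i}(V_iu)^{(i)},\qquad j(i)\in A .
\end{equation}

\begin{lemma}
\label{clocklemma}
The space $\mathcal N_A$ is the direct sum, over $j\in A$, of $\mathcal N_{\{j\}}$ tensored with the other data qudits in $A$. It has a limit as $\tau\to0$. If $|A|<r$, this limit does not depend on $t$. If $|A|=r$, the limit is the sum of layers $1,\ldots,\nu-1$ and of the graph $K_t$ in layers $0$ and $\nu$.
\begin{proof}
The spaces (\ref{clock}) for different $i$ are independent, as one sees by looking at the earliest layer involved. They link the layers into intervals. Let $i_0$ be a layer of least weight in an interval. The relations of this interval are spanned by the vectors
\[
u^{(i)}-\tau^{w_i-w_{i_0}}(Vu)^{(i_0)},\qquad i\neq i_0,
\]
where $V$ is the product of gates, or inverse gates, leading from $i$ to $i_0$. Such a vector tends to $u^{(i)}$ unless $w_i=w_{i_0}$. Equality requires the interval to contain both $0$ and $\nu$, and this happens exactly when $|A|=r$.
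\end{proof}
\end{lemma}

\subsection{From Circuits to Forms}
A monomial may contain several heads, or several copies of one data qudit. To keep them from interfering, we bind each data qudit to its head with a Bell pair.

\begin{lemma}
\label{gadget}
For every large $q$ there are a polynomial ring $Y$ in $O(q)$ variables, an integer $m_0=O(q^d)$, a proper homogeneous ideal $J_0\subset Y$, and a subspace $W\subseteq Y_k$ with $W\cong\C^{2q^k}$ and $W\cap J_0=0$, such that the following holds. For every $t>0$ there are $k$-regular lists $g_\tau$ of $m_0$ forms of degree $d$ whose ideals converge, in each degree $\leq k$, to $J_0+(K_t)$ as $\tau\to0$. Here $K_t\subset W$ is the subspace of lemma~\ref{fourier}.
\begin{proof}
Let $B$ be a large constant. We first use a weighted polynomial ring $\tilde Y$. Its \emph{head variables} have degree $d-1$ and form a basis of $\mathcal H\otimes(\C^B)^{\otimes r}$. For each $j\leq r$, its \emph{data variables} of kind $j$ have degree one and form a basis of $\C^q\otimes\C^B$. We call the factors $\C^B$ \emph{slots}. Let $\omega_j$ be a Bell pair between slot $j$ of a head and the slot of a data variable of kind $j$. The forms $g_\tau$ are a basis of
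\[
\bigoplus_{j=1}^r\mathcal N_{\{j\}}\otimes\omega_j\otimes(\C^B)^{\otimes(r-1)} .
\]
They have degree $d$, and there are $m_0=\nu B^{r-1}q^d$ of them.

Fix the number of heads and the number of data particles of each kind, with total degree at most $k$. Label the particles, so that symmetric powers become tensor powers. The labelled Koszul complex has one summand for each set of disjoint head--data pairs. Each pair in the set carries the space of forms of its kind, and the differential includes that space into the space of the two particles, with the usual signs. The ordinary Koszul complex is the complex of coinvariants under relabelling. Over $\C$, taking coinvariants is exact and commutes with limits of invariant subspaces. So it suffices to study the labelled complex.

Apply appendix~\ref{bell} to the slots of each kind. The space of all slots becomes a direct sum over \emph{bindings}. A binding joins some data particles to heads by Bell pairs, with each slot used at most once, and puts the remaining slots in a traceless state. The differential only inserts Bell pairs, so it respects this decomposition if we count each pair carrying a form as bound.

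Consider one binding. Its summand is the tensor product of a fixed vector space with one two-term complex for each head. If a head is bound to data of the kinds in $A$, its complex is
\[
\bigoplus_{j\in A}\mathcal N_{\{j\}}\otimes(\text{other data in }A)\longrightarrow\mathcal H_A .
\]
These maps are injective by lemma~\ref{clocklemma}. Hence $g_\tau$ is $k$-regular.

Within this summand, the ideal is the sum over heads of $\mathcal N_A$ tensored with everything else. Its limit is obtained by replacing each $\mathcal N_A$ by its limit, since this leaves the dimension unchanged. The limit can depend on $t$ only if some head has $|A|=r$. Such a head and its data already have degree $d-1+r=k$. So this occurs in exactly one summand, which is a copy of $\mathcal H_{\{1,\ldots,r\}}$. Let $W$ be its layers $0$ and $\nu$.

We conclude that the limit $I_j$ of the ideal in degree $j<k$ does not depend on $t$. In degree $k$ the limit is $I_k\oplus K_t$, where $I_k$ does not depend on $t$ and $I_k\cap W=0$. Multiples of the $I_j$ with $j<k$ lie in $I_k\oplus K_t$ for every $t$, and $\bigcap_tK_t=0$ by lemma~\ref{fourier}. So $I_0,\ldots,I_k$ are the components of an ideal $J_0$.

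For $d=2$ we are done, with $Y=\tilde Y$. For $d>2$ there are $O(q^{d-1})$ head variables. Use corollary~\ref{sparse} to replace them by a $k$-regular list of forms of degree $d-1$ in $O(q)$ new variables. The resulting ring $Y$ is free over $\tilde Y$ through degree $k$ (appendix~\ref{koszul}), with one generator in degree zero. All the conclusions therefore carry over from $\tilde Y$ to $Y$.
\end{proof}
\end{lemma}

\section{Proof of the Main Theorem}
\label{proofsec}
\begin{proof}[Proof of theorem~\ref{main}]
It suffices to show, for each $k\geq2$ and all large $N$, that $\sigma$-generic forms of every type satisfy
\begin{equation}
\label{goal}
\dim(S/(f))_k\leq\max(\varphi_k,\sigma).
\end{equation}
Indeed, for $\sigma=0$ these bounds and Fr\"oberg's inequality force equality through degree $k$. For $\sigma=1$, the dimension is then at least $\varphi_k$ by semicontinuity, and at least $1$ because of the root.

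Suppose that Eq.~(\ref{goal}) fails along a sequence of types with $N\to\infty$. Forms of degree greater than $k$ can be ignored. We must have $m_d<\dim S_d$ for $d\leq k$, so after passing to a subsequence, $d!\,m_d/N^d\to\rho_d$. Let $\lambda\in(0,\infty]$ be the first point at which one of $P_1(\lambda\rho),\ldots,P_k(\lambda\rho)$ vanishes.

If $\lambda$ is finite, only $P_k$ vanishes there. To see this, let $j$ be the least index with $P_j(\lambda\rho)=0$. Then $\rho_d>0$ for some $d\leq j$, and Eq.~(\ref{rec}) gives $P_{j+1}(\lambda\rho)<0$. This is possible only if $j=k$. So $\lambda\rho$ is admissible, and by Eq.~(\ref{rec}), $P_k$ has negative derivative along the ray at that point.

\emph{Case $\lambda<1$---}
Take $\lambda'<1$ slightly larger than $\lambda$. Then $\lambda'\rho$ is admissible and $P_k(\lambda'\rho)<0$. Apply lemma~\ref{robust}, with $J=0$, to a sublist of densities $\lambda'\rho$. The quotient has dimension at most $\sigma$.

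In the other two cases, $\chi_j>0$ for $j<k$ and large $N$. Hence $\varphi_k=\max(\chi_k,0)$.

\emph{Case $\lambda>1$---}
Increase all densities slightly, keeping $P_1,\ldots,P_k$ positive. By lemma~\ref{robust}, a $\sigma$-generic list with these densities is $k$-regular. So $f$ is $k$-regular too, and the quotient has dimension $\chi_k$.

\emph{Case $\lambda=1$---}
Now $\rho$ is admissible and $\chi_k=o(N^k)$. Take $\epsilon$ from lemma~\ref{robust}, and pick $d$ with $\rho_d>0$. Apply lemma~\ref{gadget} with $q=\lfloor\delta N\rfloor$. Choose the constant $\delta>0$ so that $Y$ has at most $\epsilon N/2$ variables and $d!\,m_0\leq\epsilon\rho_dN^d/2$.

By corollary~\ref{sparse}, the forms of those degrees $d'$ with $\rho_{d'}=0$ can be taken to be a $k$-regular list in at most $\epsilon N/2$ other variables. Let $J_1$ be their ideal. Neither set of variables includes $x_1$. Let $m'$ be the type that remains after these forms and the $m_0$ forms of lemma~\ref{gadget} are removed.

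Put $J=J_0S+J_1S$. For every $t$, the ideal $J+(K_t)$ has, through degree $k$, the Hilbert function of a $k$-regular list of type $m-m'$. Since $\dim K_t=q^k$ and $\dim W=2q^k$,
\[
\chi_k(J,m')=\chi_k+q^k,
\qquad
\chi_k(J+(W),m')=\chi_k-q^k .
\]
Lemma~\ref{robust} applies to both ideals, with $\gamma=\delta^k/2$. So we can fix one $\sigma$-generic list $f'$ of type $m'$ for which $X=(S/(J,f'))_k$ has dimension at most $\chi_k+q^k$, and the image of $W$ in $X$ has codimension at most $\sigma$.

The map $W\to X$ does not depend on $t$. Apply lemma~\ref{fourier} to its kernel. For large $t$, either $K_t$ injects into $X$ or it has the same image as $W$. In both cases
\[
\dim(S/(J,K_t,f'))_k\leq\max(\chi_k,\sigma).
\]
By semicontinuity, the same bound holds for small $\tau$ for the list made of $g_\tau$, the generators of $J_1$, and $f'$. This list has type $m$, and it vanishes at $(1,0,\ldots,0)$ if $\sigma=1$.

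In every case Eq.~(\ref{goal}) holds for large $N$ along the subsequence, which is a contradiction.
\end{proof}

\begin{corollary}
Fix $d\geq2$ and $c>0$. For all large $N$, Fr\"oberg's conjecture holds over $\C$ in every degree, for every type with $m_d\geq cN^d$.
\begin{proof}
Let $\rho_d=d!\,c$ be the only nonzero density, and choose $k$ with $\binom{k-1}{d-1}\rho_d>1$. By Eq.~(\ref{rec}), the $P_j(\rho)$ are nonincreasing as long as they are positive. So if $P_1,\ldots,P_{k-1}$ are positive at $\rho$, then $P_k(\rho)<0$. Hence $\lambda<1$, and $\lceil cN^d\rceil$ generic forms of degree $d$ already generate all of $S_k$. Theorem~\ref{main} gives the conjecture through degree $k$, and in particular $\varphi_k=0$. Beyond degree $k$, both sides vanish.
\end{proof}
\end{corollary}

Remark: for quadrics, $P_k(\rho)=\rho^{k/2}{\rm He}_k(\rho^{-1/2})$, where the Hermite polynomial ${\rm He}_k$ has largest zero $(2+o(1))\sqrt k$. Let $N\to\infty$ with $2m/N^2\to\rho$, and then let $\rho\to0$. In this order of limits, the required number of bosons is asymptotic to $1/(4\rho)$, that is, to $N^2/(8m)$.

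\section{Discussion}
For noiseless samples in large dimension, the point at which the mean-field state becomes the unique ground state is given exactly by the series (\ref{series}). Quantum computation enters here as a method of proof. A short circuit describes an operator of very large dimension using few parameters, and this compensates for how few coefficients the forms have.

Several questions remain open. A lower bound on the spectral gap of $H$ is needed before the phase estimation algorithms of Ref.~\cite{Hastings} can be analyzed at the threshold found here, or before noise can be allowed. Our limiting arguments give no useful bound of this kind. Lemmas~\ref{thin} and~\ref{gadget} use characteristic zero, so we do not cover the small finite fields used in cryptography. Finally, our $N_0(k)$ is very large. The full conjecture, in which the degree may be comparable to $N$, remains open.

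\appendix
\section{Koszul Homology}
\label{koszul}
Let $H_1^{(i)}$ be the first Koszul homology of $f_1,\ldots,f_i$ on a finitely generated graded module $X$. With the appropriate shifts of degree, there is an exact sequence~\cite[Ch.~17]{Eisenbud}
\[
H_1^{(i-1)}\xrightarrow{\ f_i\ }H_1^{(i-1)}\to H_1^{(i)}\to
\ker\big(f_i\text{ on }X/(f_1,\ldots,f_{i-1})X\big)\to0 .
\]
Suppose that $H_1^{(i)}$ vanishes in degrees $\leq k$. Then so does $H_1^{(i-1)}$, by induction on the degree. Also, multiplication by $f_i$ on $X/(f_1,\ldots,f_{i-1})X$ is injective whenever its target has degree $\leq k$. The order of the forms is immaterial. So $k$-regularity passes to sublists, and each form of degree $d$ multiplies the Hilbert series by $1-z^d$ modulo $z^{k+1}$. The condition is open, because exactness of a complex of finite-dimensional spaces is an open condition.

Now let $X$ be a polynomial ring, let $f$ be $k$-regular, and let $Q$ be a graded complement to $(f)$. The substitution map $Q\otimes\C[y_1,\ldots,y_m]\to X$, $y_i\mapsto f_i$, is onto. By the formula for the Hilbert series, it is bijective in degrees $\leq k$. This is the freeness used in lemma~\ref{gadget}.

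\section{Decomposition by Bell Pairs}
\label{bell}
We recall a classical decomposition of mixed tensors~\cite{Koike}, with a short proof for large $B$. Consider a bounded number of head slots and data slots, each a copy of $\C^B$. Let $\omega=B^{-1/2}\sum_\beta|\beta\rangle|\beta\rangle$. A state is \emph{traceless} if contracting any head slot and any data slot with $\omega$ gives zero. For a partial pairing $\pi$ of head slots with data slots, let $E_\pi$ consist of the states that have $\omega$ on each pair and are traceless on the remaining slots.

The spaces $E_\pi$ span the whole space. This follows by induction, since the orthogonal complement of the traceless states is spanned by states that contain a Bell pair.

To see that the sum is direct, take unit vectors in $E_\pi$ and $E_{\pi'}$ with $\pi\neq\pi'$, and overlay the two pairings. Apart from common pairs, we obtain alternating paths and cycles. A path of odd length contracts a head slot with a data slot of one traceless state, and gives zero. A path of even length $l\geq2$ gives a factor $B^{-l/2}$. A cycle of length $l\geq4$ gives a factor $B^{1-l/2}$. So the inner product has absolute value at most $1/B$, and the sum is direct once $B$ exceeds the number of pairings.

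Finally, fix one head slot and one data slot, and apply the decomposition to all the other slots. This shows that the states with $\omega$ on the fixed pair form the sum of those $E_\pi$ for which $\pi$ contains that pair.

\end{document}
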